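# Greedy Categorization and Its Distance from the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fryer and Jackson identify the two groups of experiences that a decision maker can merge at the least cost in accuracy. We study what happens when their rule, which is Ward's method, is applied repeatedly to objects with $m$ binary attributes. First, suppose that all types of objects are present from the start. For every population and every number of categories, the resulting variation is at most $(m+2)/2$ times the minimum, and for no $m$ can this factor be lowered below $(m+1)/2$. In the populations that give the lower bound, the rule lumps together an entire minority group that the optimum sorts by qualification. Second, suppose that types arrive one at a time, each with all of its objects. The worst-case factor then lies between $m-4\sqrt m$ and $2m$.

"To think is to forget differences, generalize, make abstractions." Borges, *Funes the Memorious*

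# 1 Introduction

A decision maker with few categories must store unlike experiences together. In the model of Fryer and Jackson (2004), she would like to do so in a way that minimizes the total variation within categories. Their main theorem solves one step of this problem: given any collection of groups, it says which two are cheapest to merge. They suggest iterating that step, and leave open how good the outcome is.

This paper extends their one-step theorem to a guarantee for the whole process. Our contribution has two parts. The first concerns a decision maker who starts with all her experiences in hand. We determine her worst-case loss relative to the optimum up to an additive $1/2$: with $m$ binary attributes, it is a factor between $(m+1)/2$ and $(m+2)/2$. The upper bound follows from a finer inequality that is sharp for every $m$. It requires nothing of the frequencies of the types or of the number of categories. The second part concerns a decision maker who meets the types in sequence and merges whenever her categories run out. Her worst-case loss is also of order $m$, but for large $m$ it is at least about twice as great.

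The merging rule has a history of its own. It is the method of Ward (1963), and the objective is twice the $k$-means cost. The closest work to ours is Großwendt, Röglin and Schmidt (2019). They prove a factor of 2 when the optimal clusters are well separated, and a constant factor on the line. They also show that in $\mathbb R^m$ the method can lose a factor of order $(3/2)^m$. Our upper bound needs no separation, and it shows that this exponential loss cannot occur with binary attributes. We know of no earlier guarantee for the method on general binary data. Our lower bounds adapt an idea from their example, in which light points merge with one another in preference to their heavy neighbors.

Several other papers are related. Ackerman and Dasgupta (2014) study the limits of incremental clustering, including sequential agglomeration. Lin, Nagarajan, Rajaraman and Williamson (2010) obtain nested clusterings within a constant factor of the optimum, using algorithms more elaborate than pairwise merging. Mohlin (2014) studies optimal categories for prediction.

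We begin with two examples. Proofs are in the Appendix.

# 2 Two Examples

**Example 1** *Two Cheapest Merges*

Take the labor market of Fryer and Jackson. A worker's first attribute is group membership and her second is skill. There are 5 workers of each minority type, $(0,0)$ and $(0,1)$, and 45 of each majority type, $(1,0)$ and $(1,1)$. The employer has two categories.

Her cheapest first merge joins the two minority types and creates a variation of 5. Her cheapest second merge attaches this group to one of the majority types.

| Categorization | Categories | Total variation |
|---|---|---|
| Two cheapest merges | $\{(0,0),(0,1),(1,0)\}$, $\{(1,1)\}$ | $280/11\approx 25.5$ |
| By skill | $\{(0,0),(1,0)\}$, $\{(0,1),(1,1)\}$ | $18$ |

The first merge is right for three categories, but it rules out the best use of two.

**Example 2** *The Order of Experience*

Now let the same employer meet the four types one at a time, making the cheapest merge whenever she holds three groups. If the majority types come first, each minority type joins the majority type of equal skill, and the variation is 18. If the minority types come first, they are merged with each other, and the variation is again $280/11$.

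# 3 The Model

**Objects and Types**

A *population* is a finite set of objects, each with a *type* in $\{0,1\}^m$. Let $\tau$ be the number of types present, and call the number $w_x$ of objects of type $x$ its *weight*. The number of attributes on which $x$ and $x'$ differ is $d(x,x')$. A *categorization* $f$ assigns each object to one of $n$ categories, where $1\le n<\tau$.

**Variation**

Let $n_k^+(C)$ and $n_k^-(C)$ count the objects in category $C$ whose $k$th attribute is 1 and 0, respectively. Summing over nonempty categories, define

$$Var(f)=\sum_C\sum_k\frac{2\,n_k^+(C)\,n_k^-(C)}{n_k^+(C)+n_k^-(C)},\qquad Err(f)=\sum_C\sum_k\min\{n_k^+(C),n_k^-(C)\}.$$

The first quantity is Fryer and Jackson's objective, the total city-block distance of objects from their category means. An *optimal* categorization $f^*$ minimizes it. The second counts the mistakes made by guessing each attribute to have its most common value in the category. Comparing term by term,

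$$\tfrac12Var(f)\le Err(f)\le Var(f).\tag{1}$$

**The Cost of a Merge**

A *group* $A$ is a nonempty set of types, with total weight $w(A)$ and weighted mean $\mu(A)$. With $\|\cdot\|$ the Euclidean norm, let

$$V(A)=\sum_{x\in A}w_x\|x-\mu(A)\|^2=\frac1{w(A)}\sum_{\{x,x'\}\subseteq A}w_xw_{x'}\,d(x,x').\tag{2}$$

This is half the variation of $A$, and we write $V(f)=Var(f)/2$. The *cost* of merging disjoint groups is

$$D(A,B)=V(A\cup B)-V(A)-V(B)=\frac{w(A)w(B)}{w(A)+w(B)}\,\|\mu(A)-\mu(B)\|^2.\tag{3}$$

This equals the factor that is minimized in Fryer and Jackson's Theorem 1.

**Greedy Categorizations**

Start with one group for each type, and repeatedly merge a pair of least cost until $n$ groups remain. Ties may be broken in any way. We call the outcome a *greedy categorization*.

# 4 A Theorem on Repeated Merging

Fryer and Jackson's theorem implies that a greedy categorization is optimal when $n=\tau-1$. Our main result covers every $n$.

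**Theorem 1** *Consider any population with $m$ binary attributes. If $g$ is a greedy categorization and $f$ is any categorization, both with $n$ categories, then*

$$Var(g)\le\frac m2\,Var(f)+Err(f).\tag{4}$$

*For every $m$, there are populations and choices of $n$ and $f$ for which the ratio of the two sides is arbitrarily close to 1.*

**Proof.** See the Appendix. ■

Let $\rho_m$ be the supremum of $Var(g)/Var(f^*)$ over all populations with $m$ binary attributes, all $n$, and all greedy $g$.

**Corollary 1** *For every $m\ge1$,*

$$\frac{m+1}2\le\rho_m\le\frac{m+2}2 .$$

**Proof.** See the Appendix. ■

In Example 1, the right side of (4) is $18+10=28$, against an actual variation of about 25.5.

The difficulty in proving Theorem 1 is that the greedy groups can cut across the categories of $f$ in any pattern. After a few steps, none of the merges that $f$ recommends need be available. The proof gets around this in three steps.

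- We regard the current merging cost as time, and charge each group one unit per unit of time. The charges are met from accounts held by the types.
- We show that few groups can be short of funds at once. Otherwise linear dependence would yield two disjoint mixtures of such groups that draw equally on each category of $f$. Those mixtures would be too close together to have survived greedy merging.
- A matching argument decides which accounts to replenish, and an inequality for the cube bounds the total paid.

The accounts are in the spirit of dual fitting (Jain, Mahdian, Markakis, Saberi and Vazirani, 2003). Splitting a linear dependence by sign is the classical device behind Radon's theorem and the bounds on families of vectors at obtuse angles.

# 5 Greedy Merging and Minority Groups

The populations that make Theorem 1 sharp extend Example 1. One attribute records group membership, and the other $m-1$ record qualifications.

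**Proposition 1** *Let $m\ge1$ and $n=2^{m-1}$. There is a sequence of populations, each containing all $2^m$ types and with every minority type rarer than every majority type, such that:*

- *the unique optimal categorization $f^*$ sorts objects by their qualifications alone;*
- *the greedy procedure meets no ties, and its outcome $g$ places the whole minority in one category, together with a single majority type; and*
- *$Var(g)/Var(f^*)\to(m+1)/2$ and $Err(f^*)/Var(f^*)\to1/2$.*

**Proof.** See the Appendix. ■

Fryer and Jackson trace the coarse sorting of minorities to the scarcity of categories. Proposition 1 exhibits a second source. Here the decision maker has enough categories to record everyone's qualifications exactly, and it is optimal to do so. She loses every distinction within the minority because she forms her categories one merge at a time.

# 6 History Dependence

The procedure that Fryer and Jackson sketch never holds more than $n+1$ groups. We formalize it as follows. The types arrive in some order, each with all of its objects, and each arrival forms a new group. Whenever there are $n+1$ groups, a pair of least cost is merged. Call the outcome a *sequential categorization*.

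Let $\sigma_m$ be the supremum of $Var(g)/Var(f^*)$ over all populations with $m$ binary attributes, all $n$, all orders, and all sequential $g$.

**Theorem 2** *For every $m\ge1$,*

$$m-4\sqrt m\le\sigma_m\le2m.$$

**Proof.** See the Appendix. ■

So no ordering of the types causes more than a linear loss. However, Corollary 1 and Theorem 2 give $\liminf_m\sigma_m/\rho_m\ge2$. In the worst case, merging before all types have been seen is substantially worse than merging afterwards.

# 7 Concluding Remarks

**Categories with Clear Prototypes**

Suppose that in every category of $f$, the rarer value of each attribute has a share of at most $\zeta\le1/2$. Then $Var(f)\ge2(1-\zeta)Err(f)$, and Theorem 1 gives

$$Var(g)\le\Big(\frac m2+\frac1{2(1-\zeta)}\Big)Var(f).$$

As $\zeta\to0$, this factor tends to the value $(m+1)/2$ of Proposition 1.

**What Remains Open**

Although (4) is sharp, we have not determined where $\rho_m$ lies in the interval of Corollary 1. We also do not know the leading constant of $\sigma_m$. Theorem 2 does not cover histories in which objects of the same type arrive at different times.

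# 8 Appendix: Proofs

We first prove two inequalities, then construct the accounts, and finally prove the results stated in the text.

## A. Two Inequalities

**Lemma 1** *Let $C$ be a group of at least two types, and let $y$ be a heaviest one, of weight $v$. Let $T$ and $Q$ be the sum and the sum of squares of the other weights. Then*

$$V(C)\ge T-\frac QZ,\qquad\text{where } Z=v+\frac12\Big(T+\frac QT\Big).$$

**Proof of Lemma 1:** Put $\Gamma=T-V(C)$. We must show that $\Gamma\le Q/Z$, and may assume $\Gamma>0$.

Let $C_0$ and $C_1$ consist of the types at even and at odd distance from $y$. Write their weights as $v+a$ and $v+b$, so that $a\ge0$ and $T=v+a+b$. Let $Q_0$ and $Q_1$ be their contributions to $Q$. Since $y$ is heaviest, $Q_0\le va$ and $Q_1\le v(v+b)$.

Distinct types in the same class are at distance at least 2. So (2) gives

$$(v+T)V(C)\ge(v+a)(v+b)+\big[(v+a)^2-v^2-Q_0\big]+\big[(v+b)^2-Q_1\big],$$

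which rearranges to

$$(v+T)\,\Gamma\le Q+ab.\tag{5}$$

Since $Q\le T^2$, we have $Z\le v+T$. Hence (5) settles the case $b\le0$.

Now let $b>0$, and put $\alpha=\max\{a,b\}$ and $\gamma=\min\{a,b\}$. We have $V(C)\ge V(C_0)+V(C_1)$, and applying (2) within each class gives

$$\Gamma\le\frac{Q_1}{v+b}-\frac{va-Q_0}{v+a}.$$

If $b\ge a$, multiply by $v+b$ and use $va-Q_0\ge0$. If $a>b$, multiply by $v+a$ and use $Q_1(a-b)/(v+b)\le v(a-b)$. In both cases,

$$(v+\alpha)\,\Gamma\le Q-v\gamma.\tag{6}$$

Add $v$ times (5) to $\alpha$ times (6). The terms in $ab=\alpha\gamma$ cancel, and dividing by $(v+\alpha)\Gamma$ leaves

$$\frac Q\Gamma\ge v+\alpha+\frac{v(v+\gamma)}{v+\alpha}.$$

Subtracting $Z$,

$$2\Big(\frac Q\Gamma-Z\Big)\ge\frac{(\alpha-\gamma)(\alpha-v)}{v+\alpha}+\frac{vT-Q}{T}.\tag{7}$$

If $\alpha\ge v$, both terms on the right are nonnegative.

Suppose $\alpha<v$. We have $Q_0\le a^2$. Also $Q_1\le v^2+b^2$, because among numbers in $[0,v]$ with sum $v+b$, the sum of squares is largest at $(v,b,0,\dots,0)$. Therefore

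$$vT-Q\ge a(v-a)+b(v-b)\ge(\alpha+\gamma)(v-\alpha).$$

Since

$$\frac{\alpha+\gamma}{T}=\frac{\alpha+\gamma}{v+\alpha+\gamma}\ge\frac{\alpha}{v+\alpha}\ge\frac{\alpha-\gamma}{v+\alpha},$$

the right side of (7) is again nonnegative. ∎

Fix a run of the greedy procedure, and continue it until one group remains. The costs of its merges are positive rational numbers, and they are nondecreasing (Großwendt, Röglin and Schmidt, 2019, Corollary 6). Monotonicity can be seen from the identity of Lance and Williams (1967): for groups $A,B,C$ of weights $a,b,c$,

$$D(A\cup B,C)=\frac{(a+c)D(A,C)+(b+c)D(B,C)-cD(A,B)}{a+b+c}.$$

The right side is at least $D(A,B)$ when $A,B$ is a cheapest pair.

For $s\ge0$, let $\mathcal P_s$ be the set of groups after all merges of cost at most $s$. Then $\mathcal P_0$ consists of the single types, and

$$D(A,B)>s\quad\text{for all distinct }A,B\in\mathcal P_s.\tag{8}$$

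**Lemma 2** *Let $(\lambda_A)_{A\in\mathcal P_s}$ be real numbers whose positive and negative parts satisfy $\sum_A\lambda_A^+w(A)=\sum_A\lambda_A^-w(A)=1$. Let $X$ and $X'$ be random types, with any joint distribution, such that $\Pr(X=x)=\lambda_A^+w_x$ and $\Pr(X'=x)=\lambda_A^-w_x$ for $x\in A$. Then*

$$\sum_A|\lambda_A|\,\big(V(A)+s\big)<\frac{m+E\,d(X,X')}2.$$

**Proof of Lemma 2:** On binary vectors, $d(x,x')=\|x-x'\|^2$. So for distinct $A,B\in\mathcal P_s$, (3) and (8) give

$$\begin{aligned}\sum_{x\in A,\,x'\in B}w_xw_{x'}d(x,x')&=w(B)V(A)+w(A)V(B)+w(A)w(B)\|\mu(A)-\mu(B)\|^2\\&>w(B)\big(V(A)+s\big)+w(A)\big(V(B)+s\big).\end{aligned}$$

Multiply by $\lambda_A^+\lambda_B^-$, which vanishes when $A=B$, and sum over $A$ and $B$. The right side becomes $\sum_A|\lambda_A|(V(A)+s)$. The left side becomes the expected distance between independent copies of $X$ and $X'$. With $p_k=EX_k$ and $q_k=EX'_k$, that distance is

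$$\sum_k(p_k+q_k-2p_kq_k)=\sum_k\frac{1+(p_k-q_k)^2-(1-p_k-q_k)^2}2\le\frac{m+\|EX-EX'\|^2}2.$$

Finally, $\|EX-EX'\|^2\le E\|X-X'\|^2=E\,d(X,X')$ by Jensen's inequality. ∎

## B. The Accounts

Fix a categorization $f$ that keeps objects of the same type together. Let $n'\le n$ be the number of its nonempty categories. In this part, "category" always means one of these, and "group" means a member of $\mathcal P_s$. Put $\psi=m/2$.

In each category $C$, choose a heaviest type and call it the *root*. Also choose a vector $\pi_C\in\{0,1\}^m$ that takes a most common value of each attribute in $C$. For $x\in C$, put $e_x=d(x,\pi_C)/2$. Then

$$\sum_xw_xe_x=\tfrac12Err(f),\qquad e_x+e_{x'}\ge\tfrac12d(x,x')\ \text{ for }x,x'\text{ in the same category}.\tag{9}$$

The *funds* of a type $x$ have three parts: an endowment $w_xe_x$, a *credit* $c_x$, and gifts. Credits and gifts start at zero and never fall. Write $\beta_x=c_x/w_x$.

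A non-root type $x$, in a category with root $y$, is *open* if $\beta_x+\beta_y<\psi$, and *closed* otherwise. A closed type is *full* if $\beta_x\ge\psi$, and *partial* otherwise. Roots and open types are called *key* types. Thus each type is exactly one of key, partial and full.

Let $t$ be the cost of the merge that produces the greedy categorization $g$. Choose $\varepsilon>0$ such that all merging costs are integer multiples of $\varepsilon$. It can be taken arbitrarily small. A round of payments takes place at each date $s=0,\varepsilon,\dots,t-\varepsilon$. In a round, with types classified as at its start, each category does one of two things.

- It *works*. It adds $\varepsilon$ to the credit of each of its open types. It also makes one *extra payment* of $\varepsilon$, to the credit of its root or of one of its partial types.
- It *rests*. Its credits are unchanged, and it makes one gift of $\varepsilon$ to any type in the population.

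The *clock* of a category is $\varepsilon$ times the number of rounds in which it has worked. The credit of a non-root type equals the clock up to and including the round in which it closes. The credit of the root never exceeds the clock.

At date $s$, before that date's payments, the *balance* of $A\in\mathcal P_s$ is the total funds of its types minus $V(A)+s$. The group is *short* if its balance is at most zero. A short group satisfies

$$V(A)+s\ge\sum_{x\in A}w_x(\beta_x+e_x).\tag{10}$$

The next three lemmas hold whatever choices were made in earlier rounds.

**Lemma 3** *Let $\mathcal S$ be a set of groups that are short at date $s$. Suppose that, for each category, at most one member of $\mathcal S$ contains key types of that category. Let $r$ be the number of categories that have a key or partial type in some member of $\mathcal S$. Then $|\mathcal S|\le\min\{n',r+1\}$.*

**Proof of Lemma 3:** We first show that

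$$\beta_x+\beta_{x'}\ge\psi\quad\text{if }x\ne x'\text{ share a category and one of them is closed.}\tag{11}$$

If the other type is the root $y$, this is the definition. Otherwise, consider the first round at the end of which one of the two, say $x$, is closed. At that point $c_{x'}$ equals the clock, so $c_{x'}\ge c_y$. Since $w_{x'}\le w_y$, we get $\beta_x+\beta_{x'}\ge\beta_x+\beta_y\ge\psi$. Credits never fall, so (11) follows.

Now divide the types into blocks. Each of the $r$ categories is a block, and the remaining categories, if there are any, together form one more. There are $\min\{n',r+1\}$ blocks. If $|\mathcal S|$ exceeds this number, there is a nonzero vector $(\lambda_A)_{A\in\mathcal S}$ with

$$\sum_{A\in\mathcal S}\lambda_A\,w(A\cap J)=0\quad\text{for every block }J.$$

Summing over blocks gives $\sum_A\lambda_Aw(A)=0$. So we may extend $\lambda$ by zero and scale it as in Lemma 2. The two distributions in that lemma then give each block the same probability. Hence we can choose $X$ and $X'$ so that they always lie in the same block. They always lie in different members of $\mathcal S$.

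If their block is one of the $r$ categories, they are not both key, so one of them is closed. By (9) and (11),

$$\beta_X+e_X+\beta_{X'}+e_{X'}\ge\frac{m+d(X,X')}2.\tag{12}$$

If they lie in the remaining block, both are full. The left side of (12) is then at least $m$, so (12) holds again. By (10) and (12),

$$\sum_A|\lambda_A|\big(V(A)+s\big)\ge E\big[\beta_X+e_X+\beta_{X'}+e_{X'}\big]\ge\frac{m+E\,d(X,X')}2.$$

This contradicts Lemma 2. ∎

**Lemma 4** *In each round, the categories can act so that every short group receives at least $\varepsilon$.*

**Proof of Lemma 4:** Let $\mathcal U$ be the set of short groups that contain no open type. Form a bipartite graph by joining $A\in\mathcal U$ to a category $C$ if $A$ contains the root or a partial type of $C$. Call the edge a *root edge* if $A$ contains the root of $C$.

Every $\mathcal S\subseteq\mathcal U$ meets the hypothesis of Lemma 3, and so has at least $|\mathcal S|-1$ neighbors. By the deficiency form of Hall's theorem (Ore, 1955), some matching therefore covers all but at most one member of $\mathcal U$.

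If a matching covers all of $\mathcal U$, let every category work. Matched categories direct their extra payments into their matched groups, and the others pay their roots. Short groups outside $\mathcal U$ are paid through their open types, and we are done.

Otherwise, among maximum matchings choose one with the fewest non-root edges, and let $L$ be the uncovered group. Call a category *busy* if it is matched by a non-root edge, and *free* otherwise. Let $\mathcal B$ consist of $L$ and the groups matched to busy categories.

*No member of $\mathcal B$ contains the root of a free category.* Suppose that $A\in\mathcal B$ contains the root of a free category $C$. Then $C$ could be matched only to $A$, and it is not, so $C$ is unmatched. If $A=L$, we could enlarge the matching. If $A\ne L$, we could rematch $A$ to $C$ and use fewer non-root edges. Both are impossible.

Let $\mathcal R$ be the set of short groups outside $\mathcal B$ that contain no open type of a busy category. Each member of $\mathcal R$ contains a key type of a free category. Indeed, either it contains an open type, or it lies in $\mathcal U\setminus\mathcal B$ and is matched by a root edge. Call a free category $C$ *essential* if some member of $\mathcal R$ contains a key type of $C$ and no key type of any other free category.

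Suppose that every free category is essential. Choose one such member of $\mathcal R$ for each, and add the members of $\mathcal B$. This gives $n'+1$ distinct short groups. Among them, key types of a free category occur only in the group chosen for it. A busy category has no open type in any of them, and its root lies in at most one. This contradicts Lemma 3.

So some free category $C_0$ is not essential. Let $C_0$ rest and make its gift to a type in $L$. Let all other categories work, with busy ones paying into their matched groups and free ones paying their roots. Then every member of $\mathcal B$ is paid, and so is every group containing an open type of a busy category. Every member of $\mathcal R$ contains a key type of a free category other than $C_0$, and so is paid as well. ∎

**Lemma 5** *The payments that a category $C$ makes to its open types total at most $\psi V(C)+O(\varepsilon)$. The implied constant depends only on $C$ and its weights.*

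**Proof of Lemma 5:** We may assume that $C$ has at least two types. If some are still open after the last round, let $C$ go on working, with extra payments to its root, until all have closed. This can only raise the total.

Let the root $y$ have weight $v$, and let the other types $x_1,\dots,x_q$ have weights $u_1\le\dots\le u_q$. Define $T$, $Q$ and $Z$ as in Lemma 1. Open types have equal credits, so $x_i$ closes no later than $x_j$ when $i<j$.

Let $h_j$ and $B_j$ be the values of the clock and of $\beta_y$ at the end of the round in which $x_j$ closes. Then $0\le B_1\le\dots\le B_q$, and the total to be bounded is $\sum_jh_j$. One round raises $\beta_{x_j}+\beta_y$ by at most $2\varepsilon/u_j$, so

$$u_j(\psi-B_j)\le h_j\le u_j(\psi-B_j)+2\varepsilon.\tag{13}$$

A closed type $x_i$ receives extra payments only while its credit is below $\psi u_i$. By (13), these total at most $u_iB_i+\varepsilon$.

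When $x_j$ closes, the extra payments made so far total $h_j$. They have gone to the root and to types that closed in earlier rounds. Thus

$$h_j\le vB_j+\sum_{i<j}(u_iB_i+\varepsilon).$$

Together with (13), this gives

$$\psi u_j\le vB_j+\sum_{i\le j}u_iB_i+q\varepsilon.$$

Put $\Delta=\sum_iu_iB_i$ and $S_i=\sum_{j\ge i}u_j$. Multiplying by $u_j$ and summing over $j$,

$$\psi Q\le v\Delta+\sum_iu_iB_iS_i+qT\varepsilon.$$

The $B_i$ are nondecreasing and the $S_i$ are decreasing. So Chebyshev's sum inequality, with weights $u_i$, gives

$$\sum_iu_iB_iS_i\le\frac\Delta T\sum_iu_iS_i=\Delta\,\frac{T^2+Q}{2T}.$$

Hence $\psi Q\le Z\Delta+qT\varepsilon$. By (13) and Lemma 1,

$$\sum_jh_j\le\psi T-\Delta+2q\varepsilon\le\psi\Big(T-\frac QZ\Big)+O(\varepsilon)\le\psi V(C)+O(\varepsilon).\qquad∎$$

## C. Proofs of the Results in the Text

**Proof of Theorem 1:** We first reduce to the case in which $f$ keeps objects of the same type together. The quantity $\psi V(f)+\frac12Err(f)$ is the sum over objects of

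$$\psi\|x-\mu(C)\|^2+\tfrac12d(x,\pi_C),$$

where $x$ is the object's type and $C$ is its category. Holding the vectors $\mu(C)$ and $\pi_C$ fixed, move all objects of each type to one category that minimizes this expression. Then recompute the vectors. Neither step raises the sum, so it suffices to prove (4) for the new categorization.

Make payments as in Lemma 4. We claim that at every date $s\le t$, each $A\in\mathcal P_s$ has a balance of at least $-\varepsilon|A|$, where $|A|$ is its number of types. This holds at date 0.

Between dates $s$ and $s+\varepsilon$, the term $V(A)+s$ rises by $\varepsilon$. The balance of a short group therefore does not fall, and that of any other group stays above $-\varepsilon$. The merges that lead from $\mathcal P_s$ to $\mathcal P_{s+\varepsilon}$ all cost exactly $s'=s+\varepsilon$. For each of them,

$$V(A\cup B)+s'=\big(V(A)+s'\big)+\big(V(B)+s'\big),\tag{14}$$

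so balances add. This proves the claim.

Any merges that lead from $g$ to $\mathcal P_t$ cost exactly $t$. By (14),

$$\sum_{A\in\mathcal P_t}\big(V(A)+t\big)=V(g)+nt.$$

So the total funds at date $t$ are at least $V(g)+nt-\varepsilon\tau$.

We now count those funds by their source. Endowments total $\frac12Err(f)$ by (9). Each category makes exactly one extra payment or gift per round, and these total $n't\le nt$. Payments to open types total at most $\psi V(f)+O(\varepsilon)$ by Lemma 5. Therefore

$$V(g)\le\frac m2V(f)+\frac12Err(f)+O(\varepsilon).$$

Letting $\varepsilon\to0$ and doubling gives (4). Sharpness follows from Proposition 1, whose proof does not use (4). ∎

**Proof of Proposition 1:** Put $\ell=m-1$ and $N=2^\ell$. Take an integer $M\ge2N$, so that $(1+1/M)^N<2$, and let $u=M^N$. Give $z\in\{0,1\}^\ell$ the index $\iota(z)=\sum_k2^{k-1}z_k$.

The minority type $(0,z)$ has the integer weight $u(1+1/M)^{\iota(z)}$. Each majority type $(1,z)$ has weight $K>2Nu$. In all limits we first let $K\to\infty$ and then let $M\to\infty$.

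A *cell of level $j$* is a set of $2^j$ minority types obtained by fixing $z_{j+1},\dots,z_\ell$. Its weight lies in $[2^ju,2^{j+1}u)$. Within a level, weights strictly increase with the indices. The weights of the types are a product over coordinates, so the two halves of a cell of level $j+1$ have means at distance exactly 1.

We claim that the first $N-1$ merges build the cells level by level, in order of index within each level. Suppose this has been so up to some step. Any two current groups differ on an attribute that is constant in both, so their means are at distance at least 1. The two lightest groups are the halves of the next cell, and all other groups are strictly heavier. Since $ab/(a+b)$ is strictly increasing in $a$ and $b$, (3) shows that these halves are the unique cheapest pair. This proves the claim.

There remain the whole minority $L$ and the $N$ majority types, and one more merge is needed. Each qualification has mean above $1/2$ in $L$. So there is a unique majority type $y^*$ nearest to $\mu(L)$. Put $\eta=\|\mu(L)-y^*\|^2$.

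Merging two majority types costs at least $K/2$. For large $K$, the last merge therefore joins $L$ to $y^*$, at a cost tending to $w(L)\eta$. As $M\to\infty$,

$$\frac{w(L)}u\to N,\qquad\frac{V(L)}u\to\frac{N\ell}4,\qquad\eta\to1+\frac\ell4.\tag{15}$$

Hence $V(g)/u\to N(1+\ell/2)=N(m+1)/2$.

An optimal categorization keeps objects of the same type together (Fryer and Jackson, 2004, Lemma 1). For large $K$, it must then have exactly one majority type in each of the $N$ categories. As $K\to\infty$, the value of $V$ for such a categorization tends to $\sum_{x\in L}w_xd(x,y(x))$, where $y(x)$ is the majority type placed with $x$. This sum is uniquely minimized by pairing each $(0,z)$ with $(1,z)$.

So for large $K$ that pairing is the unique optimum $f^*$. It has $V(f^*)\to w(L)$ and $Err(f^*)=w(L)$. The stated limits now follow from (15). ∎

**Proof of Corollary 1:** The upper bound follows from (1) and (4) with $f=f^*$. The lower bound follows from Proposition 1. ∎

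**Proof of Theorem 2:** *Upper bound.* Mark $n$ heaviest types, and let $U^*$ be the total weight of the others. If a category $C$ has largest weight $v$, then (2) gives

$$V(C)\ge\frac{w(C)^2-\sum_{x\in C}w_x^2}{2w(C)}\ge\frac{w(C)-v}2.$$

Since $f^*$ keeps objects of the same type together, $V(f^*)\ge U^*/2$. It remains to show that $V(g)\le mU^*$.

For a group $A$, put $R(A)=m\,w(A)-V(A)\ge0$. For any other group $B$,

$$D(A,B)\le w(A)\|\mu(A)-\mu(B)\|^2=\sum_{x\in A}w_x\|x-\mu(B)\|^2-V(A)\le R(A).$$

So the cost $\delta$ of a cheapest merge is at most $R(A)$ for every group $A$ present.

Call a group *marked* if it contains a marked type, and *plain* otherwise. At any point, let $P$ be the total cost of the merges so far. Let $U$ be the weight of the unmarked types that have arrived, and let $r$ be the number of merges so far between two marked groups. We maintain a set $\mathcal E$ of at most $r$ current plain groups such that

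$$P+\sum_{A\text{ plain},\ A\notin\mathcal E}R(A)\le mU.\tag{16}$$

This holds at the start. Arrivals preserve it, since $R(\{x\})=mw_x$.

Consider a merge of $A$ and $B$ at cost $\delta$. At most $n-r$ of the $n+1$ groups are marked, so there is a plain group $F\notin\mathcal E$. In each of the following cases, the sum in (16) falls by at least $\delta$.

- Both groups are marked. Then $r$ rises by one, and we add $F$ to $\mathcal E$.
- Only $A$ is plain. If $A\notin\mathcal E$, its term leaves the sum. If $A\in\mathcal E$, we replace it there by $F$.
- Both are plain and neither is in $\mathcal E$. Then $R(A\cup B)=R(A)+R(B)-\delta$.
- Both are plain and only $A$ is in $\mathcal E$. We replace it there by $A\cup B$, and the term $R(B)$ leaves the sum.
- Both are in $\mathcal E$. We replace them there by $A\cup B$ and $F$.

Thus (16) is preserved. At the end it gives $V(g)=P\le mU^*\le2m\,V(f^*)$.

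*Lower bound.* The claim is trivial for $m\le16$, so let $m>16$. Put

$$\kappa=\lceil2\sqrt{m+2}\,\rceil,\qquad\ell=\kappa-4,\qquad p=m-\ell-1.$$

Then $\ell\ge1$ and $p\ge2$.

Take the population from the proof of Proposition 1 with $\ell$ qualifications, $N=2^\ell$, and $M$ a multiple of $4p$. Append $p$ attributes equal to 0. Add $p$ *outsider* types, which agree with $y^*$ on the first $\ell+1$ attributes and have exactly one 0 among the last $p$. Give each outsider the weight $\omega=Nu\ell/(4p)$. By (15), for large $M$,

$$\omega(p-1)<w(L)\eta.\tag{17}$$

Let $n=N+1$. The minority types arrive first, then the majority types, and then the outsiders. Each majority type after the first forces a merge. By the argument for Proposition 1, these $N-1$ merges assemble $L$.

We claim that for large $K$, every outsider joins the group of $y^*$. Suppose the earlier outsiders have done so. As $K\to\infty$, the mean of that group tends to $y^*$, and the costs of the available merges have the following limits.

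| Pair | Limiting cost |
|---|---|
| New outsider and the group of $y^*$ | $\omega(p-1)$ |
| New outsider and another majority type | at least $\omega p$ |
| New outsider and $L$ | $\omega\,w(L)(p-1+\eta)/(\omega+w(L))$ |
| $L$ and a majority group | at least $w(L)\eta$ |
| Two majority groups | $\infty$ |

By (17), the first is strictly the smallest, which proves the claim. So in the limit $V(g)\ge\omega p(p-1)$.

For comparison, pair each $(0,z)$ with $(1,z)$, and put all outsiders in the remaining category. This categorization has $V\le w(L)+\omega(p-1)$. Since $w(L)/\omega\to4p/\ell$,

$$\sigma_m\ge\frac{p(p-1)}{p-1+4p/\ell}\ge\frac{(p-1)\ell}{\ell+4}=m+6-\kappa-\frac{4(m+2)}\kappa\ge m+5-4\sqrt{m+2}\ge m-4\sqrt m.\qquad∎$$
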